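# On the cost of squaring in algorithms for linear k-matroid intersection and matroid k-parity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Barvinok's algorithms for rational matroids of rank $r$ prevent cancellations by squaring determinants. The price is a tensor with about $r^{2k}$ entries and, for matroid $k$-parity, a table with about $4^r$ entries. We prove lower bounds for both. Suppose that elements are inserted and deleted, with repetitions allowed, in a stream of length at most $n$. If $k\ge2$, $r\ge9$ and $n\ge r^{32k}$, then every deterministic one-pass algorithm for $k$-matroid intersection needs $(cr/\log r)^{2k}\log n$ bits, even for graphic matroids; here $c>0$ is an absolute constant. Barvinok's tensor attains this bound up to a factor $O(\log r)^{2k}$. Over a fixed finite field, sufficiently long streams require memory exponential in $r$. For $r$ divisible by $2k$, we also find the exact minimum width of a cancellation-free recurrence for matroid $k$-parity with piecewise rational coefficients. It is asymptotic to $(8/\pi)4^r/r^2$.

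*Keywords:* k-Matroid Intersection Problem; Matroid k-Parity Problem; Hyperdeterminant; Data streams; Lower bounds

## 1. Introduction

In this paper, we ask how far the algorithms of Barvinok [4] can be improved. For fixed $k$ and rational matroids of rank $r$ on $n$ elements (or $n$ blocks), they solve the k-Matroid Intersection Problem in $O(r^{2k}(4^{rk}+n))$ arithmetic operations and the Matroid k-Parity Problem in $O(r^{2k+1}(4^r+n))$ operations. Each algorithm first adds up the contributions of the elements to a $2k$-dimensional tensor. It then evaluates an invariant of the tensor by a recurrence.

The dimension is doubled from $k$ to $2k$ to make the invariant a sum of squares. Randomized algorithms can avoid this doubling (see [4, Section 6] and [9]), whereas deterministic algebraic methods have continued to use it [6,7]. We show that its cost is unavoidable in two models, one for each stage.

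An *element* is a $k$-tuple $a=(a^1,\dots,a^k)$ of vectors with $r$ coordinates. A *common base* is a set of $r$ elements whose $s$th vectors are linearly independent for each $s=1,\dots,k$. Since Barvinok's tensor is a sum over the elements, it can be updated when an element is added or removed. Thus his algorithm also solves the following problem.

**(1.1) k-Matroid Intersection Problem in a stream.** An initially empty multiset of elements undergoes at most $n$ updates. An update inserts one copy of an element or deletes one copy that is present. After reading the updates once, decide whether the final multiset contains a common base.

This is the strict turnstile model. A deterministic algorithm *with $S$ bits* is an automaton with at most $2^S$ states that reads the updates and whose last state determines the answer. It may depend arbitrarily on $k$, $r$ and $n$, and its computations are free.

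We prove that for $k\ge2$, $r\ge9$ and $n\ge r^{32k}$, every such algorithm has

$$S\ge\Big(\frac{cr}{\log r}\Big)^{2k}\log n,$$

where $c>0$ is an absolute constant (Theorem 4.3). The hard instances consist of graphic matroids represented with entries $0,\pm1$, and they use repeated elements. On these instances Barvinok's tensor occupies $\binom{r+1}{2}^k\log(2n+1)$ bits. Hence the exponent $2k$ is optimal. The same exponent is optimal for matroid $k$-parity.

Barvinok asked whether his deterministic bounds extend to arbitrary fields. Singly exponential running time was later achieved using representative families [10]. We show that the small summary of the input does not extend. Over a fixed field $\mathbb F_q$, for $r\ge 8$ and large $n\ge2r$, a deterministic algorithm for Problem 1.1 needs $\Omega(\min\{q^{r/8},n^{1/32}\})$ bits (Theorem 4.5).

For the second stage we consider the Matroid k-Parity Problem. The input is a list of rational $r\times k$ matrices, called *blocks*, and the question is whether some $p=r/k$ of them form a nonsingular matrix.

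**(1.2) Cancellation-free recurrences.** Such a recurrence consists of maps $M_1,\dots,M_p$ from blocks to real matrices of fixed compatible sizes, with $M_1$ a row and $M_p$ a column. We require that the number

$$M_1(B_1)M_2(B_2)\cdots M_p(B_p)$$

be positive if $\det(B_1|\cdots|B_p)\ne0$ and zero otherwise. The *width* is the largest number of rows or columns of these matrices. The recurrence is *piecewise rational* if there is a dense open subset of $\mathbb R^{r\times k}$ near each point of which every $M_i$ is given by rational functions without poles.

A recurrence solves the problem as follows: sum each $M_i$ over the input, multiply the sums, and compare the result with zero. If the maps $M_i$ are computed by a bounded number of operations $+,-,\times,/$ and comparisons, then the recurrence is piecewise rational.

For $r$ divisible by $2k$, we prove that the minimum width of a piecewise rational cancellation-free recurrence is exactly

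$$\frac1{r+1}\binom{r+1}{r/2}^2\sim\frac8\pi\cdot\frac{4^r}{r^2}$$

(Theorem 5.2). For arbitrary maps $M_i$ and large $r$ divisible by $2k$, we prove the weaker bound $(2+c')^r$ with an absolute constant $c'>0$ (Theorem 5.3). Width $2^r$ would suffice if "positive" were replaced by "nonzero". These two theorems restrict a method; they do not bound the running time of general algorithms.

Let us describe the closest earlier results. A streaming lower bound of order $r^k$ is known for hypergraph matching [8]. For entries $0,\pm1$ and fixed $k$, no argument using only insertions can give more than $O(r^{k+1})$; see (2.1). For a single graphic matroid, Parter and Tzalik [23] and, independently, Khanna, Putterman and Sudan (see [25]) proved a deterministic lower bound of $r^{3/2}$ under deletions, up to logarithmic factors. Their bound holds without repeated edges. Bandekar, Sharma and Velusamy [3] characterize the randomized strict turnstile complexity of Boolean constraint satisfaction by the degree of a polynomial with prescribed zeros. Squaring a matrix with prescribed zeros is used for upper bounds on sign-rank in [15].

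There are general reductions from streaming algorithms to linear sketches [1,14,19]. They use very long streams, and the equivalence can fail on short ones [18]. A recent reduction of Jiang, Liu and Yu for streams of polynomial length is described in [3]. We work directly with the automaton instead. Section 2 recalls the upper bounds, Section 3 develops the main tool, and Sections 4 and 5 contain the lower bounds.

**Notation.** We write $[1:r]$ for $\{1,\dots,r\}$, $\log$ for the binary logarithm, and $\|u\|$ for the Euclidean norm. Indices of vectors and matrices usually appear in parentheses. All random variables take finitely many values.

## 2. Preliminaries. Upper bounds by squaring

**(2.1) The tensor.** For a multiset of rational elements, let

$$C(i_1,\dots,i_{2k})=\sum_a\prod_{s=1}^k a^s(i_{2s-1})\,a^s(i_{2s}).$$

By [4, Theorem 4.3.2], the hyperdeterminant of $C$ is nonzero exactly when a common base exists. Since $C$ is symmetric in each pair $i_{2s-1},i_{2s}$, it is determined by $\binom{r+1}2^k$ entries. If the vectors have coordinates $0,\pm1$, these entries are integers between $-n$ and $n$. This gives the upper bound quoted in Section 1. For the Matroid k-Parity Problem, the corresponding tensor has $(2r)^{2k}$ entries [4, (4.4.1)].

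Without deletions, the usual argument for representative families (see [10]) does much better. Keep an arriving element only if $a^1\otimes\cdots\otimes a^k$ is independent of the tensors already kept. The product of the $k$ determinants is linear in this tensor, so a discarded member of a common base can be replaced by a kept element. At most $r^k$ elements are stored.

**(2.2) The recurrence.** The quadratic forms in the maximal minors of a variable $r\times i$ matrix form a space of polynomials of dimension

$$\nu(r,i)=\frac1{r+1}\binom{r+1}{i}\binom{r+1}{i+1}. \tag{2.2.1}$$

This is the number of semistandard tableaux with two columns of length $i$ and entries in $[1:r]$ (see [13]). By duality, $\nu(r,i)$ is also the dimension of the space $V_i$ spanned by the tensors $\omega\otimes\omega$ with $\omega\in\Lambda^i\mathbb R^r$ decomposable.

Let $\omega(B)$ be the exterior product of the columns of a block $B$. Exterior multiplication by $\omega(B)$ in both factors maps $V_i$ to $V_{i+k}$. The composition of $p$ such maps, from $V_0=\mathbb R$ to $V_r=\mathbb R$, is multiplication by $\det(B_1|\cdots|B_p)^2$. For $r$ divisible by $2k$, we obtain a cancellation-free recurrence with polynomial coefficients and width

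$$\max_i\nu(r,i)=\nu(r,r/2).$$

Up to scalar factors and redundant coordinates, this is the hyperpfaffian recurrence used in [4, (4.4.1)].

## 3. Dense subsets of the cube and finite automata

In this section we show that a small automaton confuses two words whose letter counts differ with prescribed signs.

The first lemma is related to the pinning lemma of Montanari [20] and Raghavendra and Tan [24], which makes covariances small on average. We need a bound for every row of the covariance matrix. The reweighting below plays a role similar to that of Forster's normalization of a vector configuration [11].

**(3.1) Lemma.** *Let $0<\theta\le1/20$, and let $X\subset\{-1,1\}^d$ satisfy $|X|\ge2^{(1-\theta)d}$. Then there are a random vector $x$ with values in $X$ and a nonempty set $I\subset[1:d]$ such that $x_i$ is constant for $i\notin I$, while for every $i\in I$,*

$$\operatorname{Var}x_i\ge\frac12,\qquad\sum_{j\ne i}\operatorname{Cov}(x_i,x_j)^2\le49\theta.$$

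**Proof.** For $p\in[-1,1]^d$ put

$$F(p)=\sum_{x\in X}\prod_{i=1}^d\frac{1+p_ix_i}2,\qquad
\Psi(p)=\exp\Big(\theta\sum_{i=1}^d\max\{0,1-4p_i^2\}\Big).$$

Choose $p$ maximizing $F\Psi$. The maximum exceeds 1, since $F(0)\Psi(0)>1$.

The function $F$ is affine in each variable. Hence a coordinate with $|p_i|\ge1/2$ can be moved to one of $\pm1$ without decreasing $F$ or changing $\Psi$. We may therefore assume that $p_i=\pm1$ outside $I=\{i:|p_i|<1/2\}$. The set $I$ is nonempty, for otherwise $F(p)\Psi(p)=F(p)\le1$.

Give each $x\in X$ probability proportional to its summand in $F(p)$. Then $x_i=p_i$ for $i\notin I$. For $i\in I$ put

$$\xi_i=\frac{x_i}{1+p_ix_i},\qquad\text{so that}\qquad|\xi_i|\le2,\quad x_i=p_i+(1-p_i^2)\xi_i. \tag{3.1.1}$$

Let $\Gamma$ be the covariance matrix of $\xi$. In the variables indexed by $I$, the gradient of $\ln F$ is $\mathbf E\xi$ and its Hessian is $\Gamma-\operatorname{diag}(\mathbf E\xi_i^2)$. The first and second order conditions for a maximum say that $\mathbf E\xi_i=8\theta p_i$ and that

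$$R=\operatorname{diag}(\mathbf E\xi_i^2+8\theta)-\Gamma$$

is positive semidefinite. Its diagonal entries satisfy

$$R(i,i)=8\theta+(\mathbf E\xi_i)^2\le8\theta+16\theta^2\le9\theta.$$

Since $\Gamma$ is positive semidefinite, the eigenvalues of $R$ lie in $[0,5]$. Consequently,

$$\sum_{j\ne i}\Gamma(i,j)^2\le R^2(i,i)\le5R(i,i)\le45\theta.$$

By (3.1.1), $|\operatorname{Cov}(x_i,x_j)|\le|\Gamma(i,j)|$ for $i,j\in I$. Also $|\mathbf Ex_i|\le1/2+4\theta\le0.7$, so $\operatorname{Var}x_i\ge1/2$. □

**(3.2) Definition.** Let $E$ be a set of cardinality $N\ge2$, and let $\Delta>0$. A random vector $\sigma\in\mathbb R^E$ is *$\Delta$-spread* if $1\le|\sigma(e)|\le N$ always holds and there are $t\ge2$ and $\kappa\ge1$ such that

$$\mathbf E|\langle u,\sigma\rangle|^t\le(\kappa\|u\|)^t\quad\text{for all }u\in\mathbb R^E,\qquad\Delta\le2^{-16}\kappa^{-2}N^{1-2/t}.$$

**(3.3) Theorem.** *Let $\sigma\in\mathbb R^E$ be $\Delta$-spread, and let $J$ be a positive integer. Consider a deterministic automaton over the alphabet $E$ with at most $2^{5\Delta J}$ states. There is a nonempty set $E_0\subset E$ such that, with probability at least $3/4$ over $\sigma$, there exist two words with the following properties:*

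(i) *they lead from the initial state to the same state;*

(ii) *each contains every letter at most $257N^64^J$ times;*

(iii) *the difference $v\in\mathbb Z^E$ of their letter counts vanishes outside $E_0$, and $v(e)\sigma(e)>0$ for all $e\in E_0$.*

**Proof.** Put

$$\theta=(112\kappa)^{-2}N^{-2/t},\qquad d=NJ,\qquad L=257N^5,\qquad T=dL.$$

Then $\theta\le1/20$. Since $5\cdot112^2<2^{16}$, the automaton has at most $2^{\theta d}$ states.

*Step 1: rounds.* Call the $d$ pairs $(e,j)$ with $e\in E$ and $0\le j<J$ *positions*. For each sign vector $x$ indexed by positions, fix a word containing each letter $e$ exactly

$$z_x(e)=\sum_{j=0}^{J-1}2^j\,\frac{1+x(e,j)}2$$

times. As in reductions to linear sketches such as [17], we divide the input into rounds and fix the states between them.

Let $\alpha_0$ be the initial state. For $b=1,\dots,T$, let $\alpha_b$ be a state reached from $\alpha_{b-1}$ by the largest number of these $2^d$ words. Let $X_b$ be the corresponding set of sign vectors, so that $|X_b|\ge2^{(1-\theta)d}$. Choose one vector from each $X_b$ and concatenate their words. Every such choice leads to $\alpha_T$ and uses each letter at most $T2^J\le257N^64^J$ times. It remains to find two choices satisfying (iii).

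Apply Lemma 3.1 to $X_b$, obtaining a random vector $x^b$ and a nonempty set $I_b$ of positions. Whenever a position belongs to $I_b$ for at least one but fewer than $L$ of the remaining rounds, discard those rounds. Each position causes this at most once. Thus at most $d(L-1)<T$ rounds are discarded. Below, $b$ ranges over the remaining rounds.

For each $e$, let $j$ be the largest index with $(e,j)\in I_b$, and put $w_b(e)=2^j$ and $\hat x^b(e)=x^b(e,j)$. If there is no such index, set both numbers to zero. Define

$$W(e)=\sum_bw_b(e),\qquad E_0=\{e:W(e)>0\}.$$

The set $E_0$ is nonempty. For $e\in E_0$, the largest value of $w_b(e)$ occurs in at least $L$ rounds, so it is at most $W(e)/L$. Therefore

$$\sum_bw_b(e)^2\le W(e)^2/L. \tag{3.3.1}$$

*Step 2: a real vector with the required signs.* Let

$$K_b(e,f)=\operatorname{Cov}\big(z_{x^b}(e),\hat x^b(f)\big)=\frac12\sum_{j:(e,j)\in I_b}2^j\operatorname{Cov}\big(x^b(e,j),\hat x^b(f)\big),$$

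and let $K=\sum_bK_b$. In row $e$ of $K_b$, a variance occurs only for $f=e$ and the largest $j$. This term is at least $w_b(e)/4$. For each fixed $j$, the other covariances are zeros or come from distinct off-diagonal places in one row of the covariance matrix of $x^b$. They form a vector of norm at most $7\sqrt\theta$. Summing over $j$ and $b$, we obtain

$$(K\sigma)(e)=\lambda_e\sigma(e)+\langle u_e,\sigma\rangle,\qquad\lambda_e\ge W(e)/4,\quad\|u_e\|\le7\sqrt\theta\,W(e),$$

where $\lambda_e$ and $u_e$ do not depend on $\sigma$. For $e\in E_0$, Markov's inequality gives

$$\Pr\big\{|\langle u_e,\sigma\rangle|>W(e)/8\big\}\le(56\kappa\sqrt\theta)^t=\frac{2^{-t}}N\le\frac1{4N}.$$

Hence, with probability at least $3/4$,

$$\operatorname{sgn}\sigma(e)\cdot(K\sigma)(e)\ge W(e)/8\qquad\text{for all }e\in E_0. \tag{3.3.2}$$

*Step 3: rounding.* Fix $\sigma$ satisfying (3.3.2). In each discarded round, use the same vector for both words. Independently in each remaining round $b$, draw two independent copies $x,x'$ of $x^b$, and put

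$$\gamma=\frac{\langle\sigma,\hat x-\hat x'\rangle}{2N^2}\in[-1,1].$$

With probability $(1+\gamma)/2$, give $x$ to the first word and $x'$ to the second. Otherwise, do the opposite. The contribution $v_b$ of this round to $v$ satisfies

$$|v_b(e)|\le2w_b(e),\qquad\mathbf Ev_b=\mathbf E\big[\gamma(z_x-z_{x'})\big]=K_b\sigma/N^2.$$

In particular, $v$ vanishes outside $E_0$. For $e\in E_0$, (3.3.1), (3.3.2) and Chebyshev's inequality give

$$\Pr\{v(e)\sigma(e)\le0\}\le\frac{4W(e)^2/L}{\big(W(e)/(8N^2)\big)^2}=\frac{256}{257N}.$$

These probabilities sum to less than 1, so some outcome satisfies (iii). □

In Section 5 we will need the following consequence.

**(3.4) Corollary.** *Let $\sigma$ be $\Delta$-spread, and let $u_e\in\mathbb R^d$ for $e\in E$. Suppose that for every value of $\sigma$ there is $f\in\mathbb R^d$ with $\sigma(e)\langle f,u_e\rangle>0$ for all $e$. Then $d\ge\Delta$.*

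**Proof.** There are finitely many inequalities and all are strict. We may therefore assume that the $u_e$ are integral, with entries bounded in absolute value by an integer $C$. Consider the automaton that adds $u_e$ on reading $e$, modulo $M=258CN^74^J$. It has $2^{2dJ+O(1)}$ states as $J\to\infty$.

If $d<\Delta$, Theorem 3.3 applies for large $J$. By (i) and (ii), the coordinates of $\sum_ev(e)u_e$ are divisible by $M$ and smaller than $M$ in absolute value. Thus this vector is zero. By (iii), its scalar product with the corresponding $f$ is positive, a contradiction. □

## 4. The lower bounds for streams

We first turn two words confused by an automaton into two streams with different answers. The following lemma holds over any field.

**(4.1) Lemma.** *Let $y$ be a random variable, let $\sigma_y\in\mathbb R^E$ be $\Delta$-spread, and put $\epsilon_y(e)=\operatorname{sgn}\sigma_y(e)$. Let $n\ge(3N)^{16}$. Suppose that there are sets $P(e,1)$ and $P(e,-1)$ of at most $N$ elements, and sets $Q_y$ of at most $n/2$ elements, such that:*

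(a) *for every $y$, the set $Q_y\cup\bigcup_eP(e,-\epsilon_y(e))$ contains no common base;*

(b) *for every $e$, the set $Q_y\cup P(e,\epsilon_y(e))$ contains a common base with probability at least $1/2$.*

*Then a deterministic algorithm for Problem 1.1 needs more than $\Delta\log n$ bits.*

**Proof.** Suppose that $\Delta\log n$ bits suffice. Put $J=\lfloor\frac14\log n\rfloor$ and $\ell=257N^64^J$. Since $\log n\ge20$, we have $5J\ge\log n$.

Begin by inserting $\ell$ copies of each $P(e,-1)$. Take the resulting state as the initial state of an automaton over $E$, in which the letter $e$ means "insert $P(e,1)$ and delete $P(e,-1)$". Undefined transitions may be completed arbitrarily. Words with at most $\ell$ occurrences of each letter give legal streams.

Apply Theorem 3.3 and fix $e_0\in E_0$. Since $3/4+1/2>1$, there is a value of $y$ for which the two words exist and $Q_y\cup P(e_0,\epsilon_y(e_0))$ contains a common base. Let $z,z'$ be the letter counts of the words, and let $v=z-z'$.

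Continue both streams in the same way. For each $e$, delete $\min\{z(e),z'(e)\}$ copies of $P(e,1)$ and $\ell-\max\{z(e),z'(e)\}$ copies of $P(e,-1)$. Then insert $Q_y$. Both streams are legal, end in the same state, and have length at most

$$4\ell N^2+n/2\le1028N^8\sqrt n+n/2\le n.$$

Besides $Q_y$, the first stream leaves $|v(e)|$ copies of $P(e,\epsilon_y(e))$ for each $e$. The second leaves $|v(e)|$ copies of $P(e,-\epsilon_y(e))$. The first multiset contains a common base because $v(e_0)\ne0$. The second does not, by (a). This is a contradiction. □

**(4.2) Edges and cuts.** Let $m\ge3$ and $k\ge1$. Consider the complete graph on the $2m$ vertices $(i,\epsilon)$, where $i\in[1:m]$ and $\epsilon=\pm1$. Represent its cycle matroid in $\mathbb Q^{2m-1}$ by an oriented incidence matrix with one row removed.

A vector $y\in\{-1,1\}^m$ defines a cut by placing $(i,\epsilon)$ on the side $\epsilon y(i)$. Choose spanning trees of the two sides, and let $b_1(y),\dots,b_{2m-2}(y)$ be the vectors of their edges. These vectors are independent, and an edge lies outside their span exactly when it crosses the cut.

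For $i<j$, let $a(i,j,\epsilon)$ be the vector of the edge joining $(i,1)$ to $(j,-\epsilon)$. This edge crosses the cut exactly when $y(i)y(j)=\epsilon$.

Let $E$ consist of all sequences $e=(i_1,j_1,\dots,i_k,j_k)$ with $1\le i_s<j_s\le m$. Thus $N=\binom m2^k$. Put

$$P(e,\epsilon)=\big\{\big(a(i_1,j_1,\epsilon_1),\dots,a(i_k,j_k,\epsilon_k)\big):\ \epsilon_1\cdots\epsilon_k=\epsilon\big\}.$$

These sets have $2^{k-1}\le N$ elements. For a uniformly random tuple $y=(y^1,\dots,y^k)$ of sign vectors, put

$$\sigma_y(e)=\prod_{s=1}^ky^s(i_s)\,y^s(j_s).$$

Say that an element *crosses* $y$ if its $s$th edge crosses the cut $y^s$ for every $s$. For each $e$, exactly one choice of $\epsilon_1,\dots,\epsilon_k$ gives a crossing element. Therefore

$$P(e,\epsilon)\text{ contains an element crossing }y\iff\sigma_y(e)=\epsilon. \tag{4.2.1}$$

Bonami's inequality [22, Theorem 9.21] states that a polynomial $f$ of degree at most $h$ in independent uniform signs satisfies

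$$(\mathbf E|f|^t)^{1/t}\le(t-1)^{h/2}(\mathbf Ef^2)^{1/2}\qquad(t\ge2).$$

The coordinates of $\sigma_y$ are distinct multilinear monomials of degree $2k$. Hence we may take $t=1+\ln m$ and $\kappa=(\ln m)^k$ in Definition 3.2. Since $N^{2/t}\le m^{4k/\ln m}<55^k$, the vector $\sigma_y$ is $\Delta$-spread with

$$\Delta=2^{-16}\mu^k,\qquad\mu=\frac{\binom m2}{55\ln^2m}. \tag{4.2.2}$$

**(4.3) Theorem.** *There is an absolute constant $c>0$ with the following property. If $k\ge2$, $r\ge9$ and $n\ge r^{32k}$, then every deterministic algorithm for Problem 1.1 over $\mathbb Q$ needs at least $(cr/\log r)^{2k}\log n$ bits. This holds even if all $k$ matroids are graphic and all entries are $0,\pm1$.*

**Proof.** Use (4.2) with $m=\lfloor(r+3)/4\rfloor$. Put $\rho=2m-1$, so that $r\ge2\rho-1$. Write $\mathbb Q^r=\mathbb Q^\rho\oplus\mathbb Q^{r-\rho}$. Place the edge vectors in the first summand, and let $f_1,\dots,f_{r-\rho}$ be the unit vectors of the second. The latter represent pendant edges, so all matroids below are graphic.

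Let $Q_y$ consist of the following $r-1$ elements:

$$\big(f_i,b_i(y^2),\dots,b_i(y^k)\big)\quad\text{and}\quad\big(b_i(y^1),f_i,\dots,f_i\big)\qquad(1\le i\le\rho-1),$$

$$(f_i,\dots,f_i)\qquad(\rho\le i\le r-\rho).$$

Add to $Q_y$ any collection of elements from the sets $P(e,\epsilon)$. Each member of $Q_y$ is the only element with a nonzero $f_i$-coordinate, for some $i$, in the first or in the second matroid. Hence a common base must consist of $Q_y$ and one more element.

The $s$th vectors of $Q_y$ are all the $b_i(y^s)$ and all the $f_i$. Thus an additional element completes $Q_y$ to a common base exactly when it crosses $y$. By (4.2.1), conditions (a) and (b) of Lemma 4.1 hold.

Finally, $3N\le r^{2k}$ and $r\le n/2$, so the lemma applies. Since $r/4\le m\le r$, formula (4.2.2) gives $\Delta\ge(cr/\log r)^{2k}$. □

**(4.4) Corollary.** *Let $k\ge2$.*

(4.4.1) *Let $r\ge9$, and let $\phi$ be any map from elements to $\mathbb Z^d$. If, for every finite multiset, the sum $\sum_a\phi(a)$ determines whether a common base exists, then $d\ge(cr/\log r)^{2k}$.*

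(4.4.2) *Let $r\ge9k$ be divisible by $k$, and let $n\ge r^{32k}$. A deterministic one-pass algorithm for the Matroid k-Parity Problem, with blocks inserted and deleted as in (1.1), needs at least $\big(cr/(k\log r)\big)^{2k}\log n$ bits.*

**Proof.** On the finitely many elements with entries $0,\pm1$, maintaining the sum takes $d\log n+O(1)$ bits. Letting $n\to\infty$ in Theorem 4.3 proves (4.4.1).

For (4.4.2), apply the theorem with rank $r/k$. Turn each element into a block by placing its $k$ vectors in $k$ complementary coordinate subspaces. Common bases then correspond to nonsingular choices of blocks. □

Over finite fields a sum of nonzero squares can vanish. The next result shows that no other small summary can take the place of Barvinok's tensor. An earlier bound of a related kind, for the sign-rank of finite projective spaces, appears in [12].

**(4.5) Theorem.** *Let $k\ge1$, let $q$ be a prime power, and let $h$ be an integer with $2\le h\le r/4$. If $n\ge\max\{2r,(3q^h)^{16}\}$, then a deterministic algorithm for Problem 1.1 over $\mathbb F_q$ needs at least $2^{-17}q^{h/2-2}\log n$ bits.*

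**Proof.** We use only elements whose $k$ vectors coincide, and identify them with vectors. Let $E=\mathbb F_{q^h}$ and

$$a_e=(1,e,e^2,e^3)\in\mathbb F_{q^h}^4\cong\mathbb F_q^{4h}\subset\mathbb F_q^r.$$

Any four of these vectors are independent, by Vandermonde's formula. Together they span a space of dimension at most $3h+1<r$.

Let $y$ be a uniformly random linear functional on $\mathbb F_q^r$. Put $\sigma_y(e)=1$ if $y(a_e)\ne0$, and $\sigma_y(e)=1-q$ otherwise. These variables are four-wise independent, have mean zero, and are at most $q$ in absolute value. Hence $\mathbf E\langle u,\sigma_y\rangle^4\le3q^4\|u\|^4$. Taking $t=4$ and $\kappa^2=2q^2$, we see that $\sigma_y$ is $2^{-17}q^{h/2-2}$-spread.

Let $P(e,1)=\{a_e\}$ and $P(e,-1)=\emptyset$. Let $Q_y$ be a basis of $\ker y$ if $y\ne0$, and let $Q_0=\emptyset$. The set in condition (a) of Lemma 4.1 lies in $\ker y$ if $y\ne0$, and in the span of the $a_e$ if $y=0$. So it contains no base. Condition (b) holds because $y(a_e)\ne0$ with probability $1-1/q$. □

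For fixed $q$, the largest admissible $h$ gives the bound $\Omega(\min\{q^{r/8},n^{1/32}\})$ stated in Section 1.

## 5. Cancellation-free recurrences

The *rank* of a function $g(X,Y)$ is the least number of terms in a representation $g=\sum_i\phi_i(X)\psi_i(Y)$. For a polynomial, it equals the rank of the coefficient matrix. Following Nisan [21], we bound the width of a recurrence by cutting its product in the middle and estimating this rank.

Andrews and Forbes [2] obtained lower bounds for polynomials in determinantal ideals by degenerating them to products of minors. We use this idea to obtain an exact bound for multiples of the squared determinant. The degeneration comes from Borel's fixed point theorem [5, Theorem 10.4]: a connected solvable linear algebraic group acting on a nonempty complex projective variety has a fixed point.

**(5.1) Lemma.** *Let $A$ and $B$ be $j\times j$ matrices of variables. Every nonzero complex polynomial $g(A,B)$ divisible by $\det(A-B)^2$ has rank at least $\nu(2j,j)$.*

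**Proof.** Throughout, $L$ and $U$ denote invertible lower and upper triangular matrices. Let $\delta_i(Z)$ and $\delta_i^*(Z)$ be the upper left and lower right $i\times i$ minors of $Z$, with $\delta_0=1$.

Call a nonzero polynomial $G$ a *semi-invariant* if $G(LZU)$ is a constant multiple of $G(Z)$ for all $L,U$. The multiplier is a character, hence a monomial in the diagonal entries of $L$ and $U$. A generic matrix factors as $Z=LU$ with $U(i,i)=1$ and $L(i,i)=\delta_i/\delta_{i-1}$. It follows that every semi-invariant is a constant times a monomial in $\delta_1,\dots,\delta_j$. The exponents are nonnegative, since these minors are distinct irreducible polynomials.

Consider the nonzero multiples of $\det(A-B)^2$ whose degree and rank do not exceed those of $g$. Up to scalars, they form a nonempty projective variety. It is preserved by the connected solvable group of substitutions

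$$(A,B)\longmapsto(LAU+C,\ LBU+C),$$

where $C$ is an arbitrary matrix. By Borel's theorem, we may assume that these substitutions only multiply $g$ by scalars. A translation preserves the top homogeneous part, so its scalar is 1. Thus $g=G(A-B)$, where $G$ is a semi-invariant divisible by $\delta_j^2$.

By Taylor's formula, the rank of $G(A-B)$ is the dimension of the space of all derivatives $f(\partial)G$. Let $\mathcal P$ be the span of the products of two minors of $Z$, of any sizes from $0$ to $j$. These minors are the Plücker coordinates on a dense chart of the Grassmannian of $j$-planes in $\mathbb C^{2j}$. Hence $\dim\mathcal P=\nu(2j,j)$ by (2.2.1). It suffices to show that $f\mapsto f(\partial)G$ is injective on $\mathcal P$.

The chain rule gives

$$f(\partial)\big[G(LZU)\big]=\big(\tilde f(\partial)G\big)(LZU),\qquad\tilde f(Z)=f(L^{\mathrm T}ZU^{\mathrm T}). \tag{5.1.1}$$

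The substitutions $f\mapsto\tilde f$ preserve $\mathcal P$ by the Binet–Cauchy formula, and they preserve the kernel by (5.1.1). Suppose that the kernel is nonzero. By Borel's theorem it contains a common eigenvector of these substitutions. Reversing the order of the rows and columns, we see that this eigenvector is a constant times a monomial in $\delta_1^*,\dots,\delta_j^*$. The monomial has at most two factors, since each factor has degree one in $Z(j,j)$.

We obtain a contradiction by applying the following form of Cayley's identity at most twice:

*If $F$ is a semi-invariant in which $\delta_j$ has exponent $\lambda\ge1$, then for $1\le i\le j$ the polynomial $\delta_i^*(\partial)F$ is a semi-invariant in which $\delta_j$ has exponent $\lambda-1$.*

To prove this, scale $F$ to have real coefficients and restrict it to $Z=\operatorname{diag}(\mathrm{Id},Z')$, with $Z'$ of size $i$. The restriction is a nonzero real polynomial $F'=H\cdot\det Z'$. The number $(F'(\partial)F')(0)$ is a positively weighted sum of the squares of its coefficients. Hence $\det(\partial)F'\ne0$. The operator $\delta_i^*(\partial)$ involves only the variables of $Z'$, so $\delta_i^*(\partial)F\ne0$.

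By (5.1.1), this derivative is a semi-invariant. The exponent of $\delta_j$ in a semi-invariant is its degree in the last row, and the operator lowers that degree by one. □

**(5.2) Theorem.** *If $r$ is divisible by $2k$, then the minimum width of a piecewise rational cancellation-free recurrence is*

$$\nu(r,r/2)=\frac1{r+1}\binom{r+1}{r/2}^2.$$

**Proof.** The upper bound is (2.2). For the lower bound, consider such a recurrence of width $D$, and let $\Omega$ be the dense open set in (1.2).

Take a singular $r\times r$ matrix in which any $r-1$ columns are independent. Each of its blocks $B_i$ has rank $k$, so the linear map $\Gamma\mapsto\Gamma B_i$ is onto $\mathbb R^{r\times k}$. The preimages of $\Omega$ under these maps are open and dense. Choose an invertible $\Gamma$ in all of them. We obtain a matrix $Z_0=\Gamma(B_1|\cdots|B_p)$ of rank $r-1$ whose blocks all lie in $\Omega$.

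Near the $i$th block of $Z_0$, multiply $M_i$ by the square of a common denominator of its entries. The product of the resulting polynomial matrices is a polynomial $g(Z)$. Near $Z_0$, it is positive at nonsingular rational matrices and zero at singular rational matrices. By continuity, it is nonnegative near $Z_0$. As a function of the first $r/2$ and the last $r/2$ columns, $g$ has rank at most $D$.

Some entry of $Z_0$ has a nonzero cofactor. Replace this entry by $\tau=\det Z$ as a local coordinate. This change and its inverse preserve rational points. Now $g$ is a polynomial in $\tau$ whose coefficients are polynomials in the other entries divided by powers of the cofactor. The constant coefficient vanishes at all rational points of an open set, so it is zero. The linear coefficient then vanishes as well, since $g\ge0$ for both signs of $\tau$. The determinant is irreducible and does not divide the cofactor. Therefore $(\det Z)^2$ divides $g$.

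Finally, substitute

$$Z=\Gamma'\begin{pmatrix}\mathrm{Id}&\mathrm{Id}\\A&B\end{pmatrix},$$

where $A$ and $B$ have size $r/2$. Choose the invertible matrix $\Gamma'$ so that $g\ne0$ at $A=0$, $B=\mathrm{Id}$. The result is a nonzero multiple of $\det(A-B)^2$ of rank at most $D$. By Lemma 5.1, $D\ge\nu(r,r/2)$. □

Maps that inspect the digits of the input, as hash functions do, need not be piecewise rational. The next result shows that even they cannot lower the base from 4 to 2.

**(5.3) Theorem.** *There are absolute constants $c'>0$ and $r_0$ such that, for $r\ge r_0$ divisible by $2k$, every cancellation-free recurrence has width at least $(2+c')^r$.*

**Proof.** A recurrence of width $D$ gives a function $g(X,Y)$ of two rational $r\times(r/2)$ matrices. It has rank at most $D$, is positive if $(X|Y)$ is nonsingular, and is zero otherwise.

Fix $m\ge3$, to be chosen below, and put $h=2m-2$. Following Graham and Sloane [16], classify the $(h-1)$-subsets of $[1:2h]$ by their sums modulo $2h$, and let $\mathcal T$ be a largest class. Then

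$$|\mathcal T|\ge\frac1{2h}\binom{2h}{h-1},\qquad|T'\setminus T|\ge2\quad\text{for distinct }T,T'\in\mathcal T.$$

The complement of each $T\in\mathcal T$ has $2m-1$ members. Identify its coordinate space with the space of edge vectors in (4.2). We define two kinds of $2h\times h$ matrices:

- $X(T,a)$ consists of the unit vectors indexed by $T$ and an edge vector $a$ placed on the complement of $T$;
- $Y(T',y)$ consists of $b_1(y),\dots,b_h(y)$ placed on the complement of $T'$.

If $T\ne T'$, the rows of $(X(T,a)|Y(T',y))$ indexed by $T'\setminus T$ vanish outside a single column. There are at least two such rows, so the matrix is singular. If $T=T'$, it is nonsingular exactly when $a$ crosses the cut $y$.

Put $\ell=\lfloor r/(2h)\rfloor$. Form $X$ from the direct sum of $\ell$ matrices $X(T_s,a^s)$, and $Y$ from the direct sum of $\ell$ matrices $Y(T'_s,y^s)$. Divide the unit vectors of the remaining $r-2h\ell$ coordinates equally between $X$ and $Y$ in a fixed way. On these arguments, the matrix of values of $g$ is block diagonal. It has one diagonal block for each sequence $(T_1,\dots,T_\ell)\in\mathcal T^\ell$.

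Consider a diagonal block, of rank $d$. Write its entries as $\langle\phi(a),\psi(y)\rangle$ with vectors in $\mathbb R^d$. An entry is positive if $a=(a^1,\dots,a^\ell)$ crosses $y=(y^1,\dots,y^\ell)$, and zero otherwise. Use (4.2) with $\ell$ in place of $k$, and put

$$u_e=\sum_{a\in P(e,1)}\phi(a)-\sum_{a\in P(e,-1)}\phi(a).$$

By (4.2.1), $\sigma_y(e)\langle u_e,\psi(y)\rangle>0$ for all $e$ and $y$. Corollary 3.4 and (4.2.2) give $d\ge2^{-16}\mu^\ell$. Adding the ranks of the diagonal blocks, we get

$$D\ge2^{-16}\big(\mu|\mathcal T|\big)^\ell.$$

As $m$ grows, $|\mathcal T|=\Omega(4^hh^{-3/2})$ and $\mu=\Omega(h^2/\ln^2h)$. Fix $m$ so large that $\mu|\mathcal T|\ge2\cdot4^h$. Then $D\ge2^{(2h+1)\ell-16}$, which is at least a constant times $2^{(1+1/(2h))r}$. The theorem follows. □

## 6. Remarks

Theorem 4.3 concerns graphic matroids, and some other classes are easier. The truncated transversal matroids of [4, (5.1)] have columns $(q,q^2,\dots,q^r)$. For them the tensor in (2.1) depends only on the sums $i_{2s-1}+i_{2s}$, so it has at most $(2r-1)^k$ distinct entries. Thus squaring does not double the exponent in the number of entries for the k-Dimensional Assignment Problem.

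Three questions remain open here.

First, a factor $O(\log r)^{2k}$ separates Theorem 4.3 from the upper bound. It arises because all the signs in (3.3.2) must be correct at once.

Second, our streams use repeated elements, since the contributions of different rounds must partly cancel. We prove no such bound for streams in which every multiplicity is 0 or 1. The distinction may matter: for a simple graph on $r+1$ vertices and a single batch of deletions, connectivity can be decided from $r^{7/4}\log^{O(1)}r$ bits [23,25].

Third, we do not know whether the base 4 of Theorem 5.2 is optimal for arbitrary maps $M_i$. The constant $c'$ supplied by the proof of Theorem 5.3 is very small.

## References

[1] Y. Ai, W. Hu, Y. Li and D.P. Woodruff, "New characterizations in turnstile streams with applications," in: *Proceedings of CCC* (2016).

[2] R. Andrews and M.A. Forbes, "Ideals, determinants, and straightening: proving and using lower bounds for polynomial ideals," in: *Proceedings of STOC* (2022).

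[3] A. Bandekar, A. Sharma and S. Velusamy, "A new characterization of streaming decidability of Boolean CSPs under deletions," arXiv:2611.07309 (2026).

[4] A.I. Barvinok, "New algorithms for linear k-matroid intersection and matroid k-parity problems," *Mathematical Programming* 69 (1995) 449–470.

[5] A. Borel, *Linear Algebraic Groups*, 2nd ed. (Springer, New York, 1991).

[6] C. Brand, H. Dell and T. Husfeldt, "Extensor-coding," in: *Proceedings of STOC* (2018).

[7] C. Brand and K. Pratt, "Parameterized applications of symbolic differentiation of (totally) multilinear polynomials," in: *Proceedings of ICALP* (2021).

[8] R. Chitnis, G. Cormode, H. Esfandiari, M. Hajiaghayi, A. McGregor, M. Monemizadeh and S. Vorotnikova, "Kernelization via sampling with applications to finding matchings and related problems in dynamic graph streams," in: *Proceedings of SODA* (2016).

[9] E. Eiben, T. Koana and M. Wahlström, "Determinantal sieving," in: *Proceedings of SODA* (2024); arXiv:2304.02091.

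[10] F.V. Fomin, D. Lokshtanov, F. Panolan and S. Saurabh, "Efficient computation of representative families with applications in parameterized and exact algorithms," *Journal of the ACM* 63 (2016), Article 29.

[11] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *Journal of Computer and System Sciences* 65 (2002) 612–625.

[12] J. Forster, M. Krause, S.V. Lokam, R. Mubarakzjanov, N. Schmitt and H.U. Simon, "Relations between communication complexity, linear arrangements, and computational complexity," in: *Proceedings of FSTTCS* (2001).

[13] W. Fulton, *Young Tableaux* (Cambridge University Press, Cambridge, 1997).

[14] S. Ganguly, "Lower bounds on frequency estimation of data streams," in: *Proceedings of CSR* (2008).

[15] M. Göös, N. Harms, V. Imbach and D. Sokolov, "Sign-rank of k-Hamming distance is constant," arXiv:2506.12022 (2025).

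[16] R.L. Graham and N.J.A. Sloane, "Lower bounds for constant weight codes," *IEEE Transactions on Information Theory* 26 (1980) 37–43.

[17] K. Hosseini, S. Lovett and G. Yaroslavtsev, "Optimality of linear sketching under modular updates," in: *Proceedings of CCC* (2019).

[18] J. Kallaugher and E. Price, "Separations and equivalences between turnstile streaming and linear sketching," in: *Proceedings of STOC* (2020); arXiv:1905.02358.

[19] Y. Li, H.L. Nguyen and D.P. Woodruff, "Turnstile streaming algorithms might as well be linear sketches," in: *Proceedings of STOC* (2014).

[20] A. Montanari, "Estimating random variables from random sparse observations," *European Transactions on Telecommunications* 19 (2008) 385–403.

[21] N. Nisan, "Lower bounds for non-commutative computation," in: *Proceedings of STOC* (1991).

[22] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, Cambridge, 2014).

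[23] M. Parter and E. Tzalik, "Deterministic fault-tolerant connectivity oracles with subquadratic space," arXiv:2611.06857 (2026).

[24] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in: *Proceedings of SODA* (2012).

[25] Z. Yao and S. Liu, "Polynomial-time decoding of deterministic connectivity sketches under arbitrary valid edge deletions," arXiv:2612.25880 (2026).
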